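# The Price of Cleaning First: Tight Limits for Robust Fair Multisource Learning with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

FLEA (Iofinova, Konstantinov and Lampert) protects fair learners against corrupted data sources by handing them one cleaned dataset. We determine how accurate such a dataset can be when it must serve several, possibly overlapping, protected groups. Suppose that a fraction $\alpha<1/2$ of the sources is corrupted. On a given group, let the clean sources be within total variation $\eta$ of the target, and let the group's share vary among them by a factor $\kappa$. An oracle that pools the clean sources has error at most $\eta$ on this group. No cleaning method can match the oracle on every group, even with unlimited data, unlimited computation and synthetic records. For $\eta=0$ the optimal error is exactly
$$\tanh\frac{\ln\kappa}{4(\lceil1/\alpha\rceil-2)}.$$
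For $\eta>0$ there is a trade-off: the best guarantee of the form $C\eta+\varepsilon$ has $\varepsilon$ of order $\alpha C(\kappa^{1/C}-1)$, and our bounds agree within a factor $e$ as $\alpha\to0$. The upper bounds hold for all VC classes with polynomial sample size. Methods that only select or weight whole sources achieve error $3\eta$ when there are fewer than $1/\alpha$ groups. Otherwise their error can be arbitrarily close to 1.

## 1 Introduction

Training data is often assembled from many providers, some of which may be faulty or malicious. An attractive defence is to clean first and learn afterwards: one procedure turns the sources into a single trustworthy dataset, on which any fairness-aware learner can be run. FLEA (Iofinova et al., 2021) shows that this design works if most sources are clean. Its guarantee concerns one known binary protected attribute. It also requires the clean sources to have nearly equal group proportions, which the analysis treats as a technical matter.

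In practice a dataset is used with many attributes, and honest providers serve very different populations. One would therefore like a guarantee that holds *group by group*: the error on a group should be small whenever the clean sources represent that group well. The oracle that pools exactly the clean sources, FLEA's experimental benchmark, has this property.

A small example shows that no algorithm does. Take three points and three sources, with distributions proportional to
$$(4,2,1),\qquad(1,4,2),\qquad(2,1,4).$$
On each of the groups $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$, two sources agree exactly that the first point is twice as likely as the second. Those two could be the clean ones, so the cleaned data should reproduce all three ratios. These ratios form a Condorcet cycle, and every distribution is wrong by at least $1/6$ on some group.

In this work we determine the size of this obstruction. Write $\eta_g$ for the heterogeneity of the clean sources within group $g$, and $\kappa_g$ for the ratio between the largest and smallest share of $g$ among them.

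| Method | Worst-case error on $g$ with unlimited data |
|---|---|
| Oracle | $\eta_g$ |
| Best source filter, fewer than $1/\alpha$ groups | at most $3\eta_g$ |
| Any source filter, at least $1/\alpha$ groups | arbitrarily close to 1, even if $\eta_g=0$ and $\kappa_g=1$ |
| Best cleaned dataset, $\eta_g=0$ | exactly $\tanh\frac{\ln\kappa_g}{4(\lceil1/\alpha\rceil-2)}$ |
| Best cleaned dataset for a chosen $C>1$, as $\alpha\to0$ | $C\eta_g+\Theta\big(\alpha C(\kappa_g^{1/C}-1)\big)$ |

The obstruction is not a lack of information. For any group and classifier, the median of the per-source estimates has error at most $\eta_g$ in the limit. The loss arises because all answers must come from one dataset.

## 2 Preliminaries and related work

### 2.1 Fair classification

A record is a pair $z=(x,y)\in\mathcal Z=\mathcal X\times\{0,1\}$, and $\mathcal H$ is a class of classifiers $h:\mathcal X\to\{0,1\}$. Protected attributes are functions of $x$, which the classifiers are free to ignore. A *group* is a set $g\subset\mathcal Z$, and $\mathcal G$ is a known family of groups. We compare two distributions on a group by
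$$D_g(q,p)=\sup_{h\in\mathcal H}\max\Big\{\big|q(h=1\mid g)-p(h=1\mid g)\big|,\ \big|q(h\ne y\mid g)-p(h\ne y\mid g)\big|\Big\},$$
with $D_g=1$ if either distribution gives $g$ no mass. The demographic parity violation for the binary attribute "$z\in g$" is
$$\Gamma^g_p(h)=p(h=1\mid g)-p(h=1\mid g^c).$$
Using $q$ in place of $p$ changes it by at most $D_g+D_{g^c}$. The group $\mathcal Z$ controls the overall risk, and label-dependent groups control equalized odds.

**Fair learning from corrupted data.** If a fraction $\alpha$ of a single dataset is corrupted, a demographic parity error of order $\min\{1,\alpha/\tau\}$ can be forced, where $\tau$ is the minority share (Konstantinov & Lampert, 2022). Celis et al. (2021) and Blum et al. (2023) study related single-dataset models.

### 2.2 Robust multisource learning

There are $N$ datasets $S_1,\dots,S_N$ of $n$ records each, of which $K>N/2$ are clean. We identify a dataset with its empirical distribution and write
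$$f=N-K\ge1,\qquad\alpha=\frac fN,\qquad\beta=\frac f{N-2f},\qquad m=\Big\lceil\frac Nf\Big\rceil\ge3 .$$

FLEA scores each source by a quantile of its distances to the others and pools the best-scoring sources. It assumes that each clean distribution $p_i$ and the target $p$ satisfy, for one known $g$,
$$\max\big\{\mathrm{TV}(p_i,p),\ \mathrm{TV}(p_i(\cdot|g),p(\cdot|g)),\ \mathrm{TV}(p_i(\cdot|g^c),p(\cdot|g^c))\big\}\le\eta, \tag{1}$$
and that $18\eta<\tau=p(g)\le\frac12$. The pooled data then estimates risk and fairness uniformly over $\mathcal H$, with error $O(\eta)+\tilde O(n^{-1/2})$. The constants depend on $\tau$: for $\eta\ll\tau$, the proof gives a limiting fairness error of order $\eta/\tau$.

Qiao & Valiant (2018), Jain & Orlitsky (2020) and Konstantinov et al. (2020) give upper and lower bounds for learning from untrusted sources without fairness. Their lower bounds show that some quantity cannot be estimated, and the cost of corruption in them vanishes as $n\to\infty$. Tian et al. (2026) study contamination together with heterogeneity in multi-task learning. We know of no earlier lower bound in this area for the requirement that the output be one dataset.

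**Pooling distributions.** Arithmetic and geometric averages of densities are classical, as is the fact that geometric pooling commutes with conditioning (Genest & Zidek, 1986). Amari (2007) and Neyman & Roughgarden (2021) study more general means. Trimming is a standard defence against adversarial inputs (Yin et al., 2018; Guo & Kong, 2024).

Our first pooling rule is the approximate-agreement rule of Dolev et al. (1986), applied to logarithms. The number $m-2$ is their convergence factor, and our cyclic construction resembles their chain argument. The threshold $m$ is the Nakamura number of the underlying voting rule (Nakamura, 1979).

To pool from samples we use weighted multicalibration and its boosting algorithm (Hébert-Johnson et al., 2018; Gopalan et al., 2022a). Cortes et al. (2021) replace density estimates by a predictor of the source, and Gopalan et al. (2022b) study multicalibrated importance weights.

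## 3 Fair multisource learning for many groups

**Definition 1.** A *sanitizer* is a possibly randomized map from $(S_1,\dots,S_N)$ to a distribution $q$ on $\mathcal Z$. It may depend on $\mathcal G$, $\mathcal H$ and $K$. A *source filter* is a sanitizer whose output is always a convex combination of $S_1,\dots,S_N$.

FLEA is a source filter. Deleting records, reweighting records and generating synthetic data are all sanitizers. We first describe the sanitizers that will match our lower bounds.

### 3.1 Two pooling rules

Suppose for the moment that the vector $v\in[0,\infty)^N$ of the sources' densities at a point is known. Let $v_{(1)}\le\dots\le v_{(N)}$ be its sorted entries. We give the point a density proportional to one of
$$F_{\rm geo}(v)=\Big(\prod_{j=1}^{m-2}v_{(jf+1)}\Big)^{1/(m-2)},\qquad F_C(v)=\Big(\frac1{N-2f}\sum_{k=f+1}^{N-f}v_{(k)}^{1/C}\Big)^C\quad(C\ge1).$$
The analysis uses only the following property. In it, $\lambda_i$ stands for the share of a group in source $i$, so that $v_i/\lambda_i$ is a conditional density.

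**Definition 2.** Let $A,\theta:[1,\infty)\to[1,\infty)$ be nondecreasing. A rule $F$ is *$(A,\theta)$-stable* if the following holds for every $G\subset[N]$ of size $K$ and every $\lambda\in(0,1]^G$, with $\kappa=\lambda_{\max}/\lambda_{\min}$. There are a number $\Lambda>0$, caps $c_i$ with $\sum_{i\in G}c_i\le A(\kappa)$, and measurable maps $b^\pm$ from $[0,\infty)^N$ to probability vectors on $G$ with $b_i^\pm\le c_i$, such that for all $v$,
$$\Lambda\sum_{i\in G}b_i^-(v)\frac{v_i}{\lambda_i}\ \le\ F(v)\ \le\ \theta(\kappa)\,\Lambda\sum_{i\in G}b_i^+(v)\frac{v_i}{\lambda_i}. \tag{2}$$

**Lemma 1.** The rule $F_{\rm geo}$ is stable with $A=K$ and $\theta=\kappa^{1/(m-2)}$. The rule $F_C$ is stable with $A=C(1+\beta\kappa^{1/C})$ and $\theta=\big(1+\beta(\kappa^{1/C}-1)\big)^C$.

### 3.2 Implementation

On a general domain, neither densities nor total variation distances can be estimated. We therefore apply $F$ to a learned prediction $\psi(z)$ of the source from which $z$ came.

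Let $\mathcal B$ consist of the sets $g$, $g\cap\{h=0\}$, $g\cap\{h=1\}$, $g\cap\{h=y\}$ and $g\cap\{h\ne y\}$, for $g\in\mathcal G$ and $h\in\mathcal H$. Its VC dimension $d$ is $O(1+\mathrm{VC}(\mathcal G)+\mathrm{VC}(\mathcal H))$.

For each $G$ of size $K$, each $\lambda\in\{\frac1n,\frac2n,\dots,1\}^G$ and each sign, define a weight function by
$$w_i(v)=\lambda_{\min}b_i^\pm(v)/\lambda_i\ \text{ for }i\in G,\qquad w_i(v)=0\ \text{ otherwise}.$$
Call this family $\mathcal W$. It has at most $2(n+1)^N$ members, and each satisfies $\|w(v)\|_2\le1$.

Below, $\hat{\mathbb E}$ averages over the $Nn$ pairs $(z,i)$ with $z\in S_i$, $\mathbf e_i$ is the $i$-th unit vector, and $\Pi$ is the Euclidean projection onto the probability simplex.

> **Algorithm 1 (calibrated pooling).** Input: $S_1,\dots,S_N$, a stable rule $F$, a tolerance $\xi$.
>
> 1. Start from $\psi\equiv(1/N,\dots,1/N)$.
> 2. While some $B\in\mathcal B$, $w\in\mathcal W$ and $\sigma\in\{\pm1\}$ satisfy $\sigma\hat{\mathbb E}\big[\mathbf 1_B(z)\langle w(\psi(z)),\mathbf e_i-\psi(z)\rangle\big]>\xi$, replace $\psi$ by $z\mapsto\Pi\big(\psi(z)+\sigma\xi\mathbf 1_B(z)w(\psi(z))\big)$.
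> 3. Output all records, giving $z$ a weight proportional to $F(\psi(z))$. If all weights vanish, use equal weights.

### 3.3 Theoretical analysis

#### 3.3.1 Assumptions and formal adversarial model

We use FLEA's adversary. For an unknown fixed set $G$ of size $K$, each $S_i$ with $i\in G$ is drawn i.i.d. from a distribution $p_i$. The other datasets are arbitrary and may depend on the clean ones. A *scenario* specifies the target $p$, the set $G$, the distributions $p_i$ and the adversary. We make the usual measurability assumptions.

In place of (1), for each group with positive mass under $p$ and every clean $p_i$, we define
$$\eta_g=\max_{i\in G}\mathrm{TV}\big(p_i(\cdot|g),p(\cdot|g)\big),\qquad\tau_g=\min_{i\in G}p_i(g),\qquad\kappa_g=\max_{i\in G}p_i(g)/\tau_g .$$
Thus $\kappa_g$ is a multiplicative version of FLEA's *disbalance*.

**Definition 3.** A pair $(C,\varepsilon)$ is *achievable at $\kappa$* if, for every domain and all $\mathcal G,\mathcal H$ of finite VC dimension, some sanitizer satisfies
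$$\lim_{n\to\infty}\mathbb P\big(D_g(q,p)\le C\eta_g+\varepsilon\big)=1$$
in every scenario and for every $g\in\mathcal G$ with $\kappa_g\le\kappa$. Let $\varepsilon^*(C,\kappa)$ be the infimum of such $\varepsilon$.

This requirement is deliberately weak, which strengthens the lower bounds. Our upper bounds hold uniformly over groups, at finite $n$, and without knowledge of $\kappa$.

#### 3.3.2 Lower bounds and matching guarantees

**Theorem 1 (Homogeneous groups).** For all $C\ge1$ and $\kappa\ge1$,
$$\varepsilon^*(C,\kappa)\ \ge\ \tanh\frac{\ln\kappa}{4(m-2)},$$
with equality for $C\ge K$. The lower bound holds even if the guarantee is required only when $\eta_g=0$.

**Discussion.** Differences in group proportions alone cause an error that no amount of data removes. For $N=5$ and $f=2$, the main homogeneous setting in FLEA's experiments, it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If a group's share varies fourfold, the error is $1/3$, although every clean source represents the group perfectly.

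For small $\alpha$, the error is about $\frac\alpha4\ln\kappa$. This suggests that a general guarantee $O(\eta_g+\alpha\ln\kappa_g)$ might be possible. Our main result rules this out and gives the correct trade-off.

**Theorem 2 (Heterogeneous groups).** For all $C\ge1$, $\kappa\ge1$ and $\gamma\in(0,1]$,
$$\varepsilon^*(C,\kappa)\ \ge\ \min\Big\{2^{-10}\gamma^3,\ \frac{\alpha C}{4e}\Big(\kappa^{\frac1{(1+\gamma)C}}-1\Big)\Big\}, \tag{3}$$
$$\varepsilon^*\big(C(1+\beta\kappa^{1/C}),\kappa\big)\ \le\ \frac{\beta C}4\big(\kappa^{1/C}-1\big). \tag{4}$$
Consequently, for fixed $C>1$ and $\kappa$,
$$\frac{C(\kappa^{1/C}-1)}{4e}\le\liminf_{\alpha\to0}\frac{\varepsilon^*(C,\kappa)}\alpha\le\limsup_{\alpha\to0}\frac{\varepsilon^*(C,\kappa)}\alpha\le\frac{C(\kappa^{1/C}-1)}4 . \tag{5}$$

**Discussion.** A sanitizer that amplifies heterogeneity by at most a factor $C$ pays polynomially for disbalance, with exponent exactly $1/C$. Reducing the additive term to $O(\alpha\ln\kappa)$ forces $C=\Omega(\ln\kappa)$. Trimmed power means trace the whole curve between arithmetic and geometric pooling.

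Both lower bounds use a finite domain and a single classifier. They persist if only demographic parity is of interest.

**Corollary 1.** Let $\kappa>1$. In Definition 3, require instead that $\Gamma^g_q$ is defined and
$$\sup_{h\in\mathcal H}|\Gamma_q^g(h)-\Gamma^g_p(h)|\le C(\eta_g+\eta_{g^c})+\varepsilon$$
whenever $\kappa_g,\kappa_{g^c}\le\kappa$. Then $2\varepsilon$ is at least the lower bound in Theorem 1 and at least the right-hand side of (3).

The upper bounds come from the following finite-sample result.

**Theorem 3 (Finite samples).** Let $F$ be $(A,\theta)$-stable, let $\delta\in(0,1)$, and run Algorithm 1 with
$$\xi=\Big(\frac{(d+N)\ln(n+1)+\ln(N/\delta)}n\Big)^{1/4}.$$
With probability at least $1-\delta$, against any adversary and simultaneously for all $g\in\mathcal G$ for which $\eta_g$ is defined,
$$D_g(q,p)\le A(\kappa_g)\,\eta_g+\tanh\frac{\ln\theta(\kappa_g)}4+O\Big(\frac{N\xi}{\tau_g}\Big).$$
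The implied constant is absolute.

Finally, we find the number of groups at which the obstruction begins and quantify it for methods of FLEA's form.

**Theorem 4 (Few groups and source filters).**

(a) If $|\mathcal G|<m$, some source filter satisfies $D_g(q,p)\le3\eta_g+o(1)$ for all $g\in\mathcal G$ for which $\eta_g$ is defined, with probability tending to 1.

(b) There are a family of $m$ groups and a finite $\mathcal H$ for which no sanitizer meets the guarantee of Definition 3 with $\varepsilon<\frac12\tanh\frac{\ln\kappa}{2(m-2)}$, whatever the value of $C$.

(c) For all $\eta\in(0,1)$ and $\tau\in(0,\frac12]$, there are groups $g_0,\dots,g_{m-1}$, a classifier $h$ and $m$ scenarios with the following properties. In scenario $j$, assumption (1) holds for $g_j$, with $p(g_j)=\tau$, $\eta_{g_j}=0$ and $\kappa_{g_j}=1$. For every source filter and every $n$, there is a scenario $j$ in which, with probability at least $1/m-o(1)$,
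$$D_{g_j}(q,p)\ge\frac\eta{2m\tau+\eta}-o(1),\qquad|\Gamma_q^{g_j}(h)-\Gamma_p^{g_j}(h)|\ge\frac\eta{2m\tau+\eta}-\eta-o(1).$$

**Discussion.** For one known attribute, part (a) with $\mathcal G=\{g,g^c\}$ improves FLEA's limiting fairness bound from order $\eta/\tau$ to $6\eta$. Suppose instead that the attribute satisfying (1) is an unknown one of $m$ candidates. Then part (c) gives error $\Omega(\alpha\eta/\tau)$ for $\eta\le\tau\le\alpha/8$, so the factor $1/\tau$ cannot be removed. As $\tau\to0$, the error $D_{g_j}$ of source filters tends to 1, while that of Algorithm 1 has limit zero for each $\tau$.

It is essential that the guarantees are per group. If $\eta_g$ is replaced by $\max_g\eta_g$, the argument for (a), with the single distance $\max_gD_g$, works for any finite family. One heterogeneous group then spoils the guarantee for all the others.

**Proof sketch.** The *type* of a point is the vector of its masses under the $N$ sources. On a suitable domain, any sanitizer induces a function $\phi$ on types, and each group imposes a linear inequality on $\phi$. Theorem 1 sums these inequalities around a cycle.

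For Theorem 2, let $\phi_k$ be the average weight of a point that has mass proportional to $\kappa$ under $k$ sources and to 1 under the rest. Unanimity forces $\phi_N\gtrsim\kappa\phi_0$. Robustness to corruption bounds the slope of $\ln\phi_k$ by about $4\varepsilon/f$. Tolerance of heterogeneity bounds it by about $C/k$. Integrating the smaller of the two slopes gives (3). Complete proofs are in the appendix.

### 3.4 Computational complexity

Algorithm 1 makes at most $\xi^{-2}$ updates. Finding an update takes up to $2|\mathcal W|$ weighted optimizations over $\mathcal B$, which is exponential in $N$. The algorithm's purpose is to show that the lower bounds can be met with polynomially many samples. The lower bounds make no computational assumptions.

## 4 Conclusion

Cleaning data before learning has a cost that estimating each quantity separately does not have. The cost appears as soon as there are $\lceil1/\alpha\rceil$ groups. It is governed by the disbalance of the clean sources, and it can be traded against sensitivity to heterogeneity by choosing the exponent of a power mean.

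Several gaps remain. The bounds in (5) differ by a factor $e$, and (3) is sharp only for small errors and uses exponentially many groups in $N$. Our sampling term decays like $n^{-1/4}$, more slowly than FLEA's, and we do not know whether that rate or the exponential running time is necessary. Finally, like FLEA's theorem, our results concern the dataset's accuracy for all downstream uses. A procedure tailored to one learner and one attribute can do better.

# Appendix

## A Tools and notation

Fix a partition of $[N]$ into $m$ nonempty blocks $P_j$, $j\in\mathbb Z_m$, each of size at most $f$.

For $\theta\ge1$, differentiation gives
$$\max_{u\in[0,1]}\Big(\frac{\theta u}{\theta u+1-u}-u\Big)=\frac{\sqrt\theta-1}{\sqrt\theta+1}=\tanh\frac{\ln\theta}4, \tag{6}$$
with the maximum attained at $u=1/(1+\sqrt\theta)$.

We use two standard facts (Shalev-Shwartz & Ben-David, 2014, Chapters 6 and 26).

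- A set family of VC dimension $d$ has at most $(n+1)^d$ restrictions to $n$ points.
- Suppose a class of $[0,1]$-valued functions has at most $M\ge2$ restrictions to any $n$ points. Then, with probability at least $1-\delta'$ over $n$ i.i.d. samples, all its empirical means are within $O(\sqrt{\ln(M/\delta')/n})$ of their expectations.

## B Proofs of the lower bounds

### B.1 From sanitizers to linear inequalities

A *type* is a vector $t\in(0,\infty)^N$. A *test* consists of a list of types $t^1,\dots,t^k$ with repetitions allowed, a marked subset $I\subset[k]$, a set $G$ of $K$ sources, and a probability vector $\rho$ on $[k]$. We require the totals $\lambda_i=\sum_jt_i^j$, for $i\in G$, to be within a factor $\kappa$ of each other.

Source $i$ *induces* the distribution $(t^j_i/\lambda_i)_j$ on $[k]$. The *heterogeneity* $\eta$ of the test is the largest total variation distance between $\rho$ and a distribution induced by a source in $G$.

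**Lemma 2.** Let $(C,\varepsilon)$ be achievable at $\kappa$. Given finitely many tests, each with $C\eta+\varepsilon<1$, there is a function $\phi\ge0$ on their types such that every test satisfies
$$\sum_{j\in[k]}\phi(t^j)>0,\qquad\sum_{j\in I}\phi(t^j)\ge\big(\rho(I)-C\eta-\varepsilon\big)\sum_{j\in[k]}\phi(t^j). \tag{7}$$

*Proof.* Let $\mathcal T$ be the set of types that occur, and let $L$ be the largest list length. Take
$$\mathcal X=\{o\}\cup(\mathcal T\times\{0,1\}\times\mathbb Z_L),\qquad\mathcal H=\{h\},\qquad h(t,a,l)=a,\quad h(o)=0 .$$
All labels are 0, and all groups depend only on $x$. For a small $\zeta>0$, let $p_i(t,a,l)=\zeta t_i$, and put the remaining mass on $o$.

For each test, each $a\in\{0,1\}$ and each $l\in\mathbb Z_L$, include the group
$$g=\{(t^j,a_j,j+l):j\in[k]\},\qquad a_j=a\text{ for }j\in I,\quad a_j=1-a\text{ otherwise}.$$
Its $k$ points are distinct. Associate with it a scenario whose clean set is $G$ and whose target has $p(\cdot|g)=\rho$. The adversary fills each source $i\notin G$ with fresh samples from $p_i$. In this scenario, $\eta_g=\eta$ and $\kappa_g\le\kappa$.

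The sanitizer's input has the same law in all these scenarios, and there are finitely many of them. By a union bound, for large $n$ some output $q$ meets all their guarantees at once. For each group, this gives $q(g)>0$ and
$$q(g\cap\{h=a\})\ge\big(\rho(I)-C\eta-\varepsilon\big)\,q(g).$$
Let $\phi(t)$ be the average $q$-mass of the $2L$ points of type $t$. Averaging over $a$ and $l$ yields (7). ∎

The next two proofs use achievability only through (7).

### B.2 The lower bound in Theorem 1

We may assume $\varepsilon<1$. Let $\theta=\kappa^{1/(m-2)}$. For $j\in\mathbb Z_m$, define a type by
$$t^j_i=\theta^{(j-l)\bmod m}\qquad\text{for }i\in P_l .$$
If $i\notin P_j$, then $t_i^j=\theta t_i^{j-1}$ and $t_i^{j-1}\in[1,\theta^{m-2}]=[1,\kappa]$.

Fix positive integers $r,r'$, and let $u=r/(r+r')$. Test $j$ has $r$ marked copies of $t^j$ and $r'$ unmarked copies of $t^{j-1}$, and its set $G$ avoids $P_j$. The totals of the sources in $G$ are within a factor $\kappa$. These sources all induce the same distribution, which we take as $\rho$. Hence $\eta=0$ and $\rho(I)=\theta u/(\theta u+1-u)$.

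Sum (7) over $j$, and divide by $(r+r')\sum_j\phi(t^j)>0$. This gives
$$\varepsilon\ge\frac{\theta u}{\theta u+1-u}-u .$$
Since $u$ is an arbitrary rational number in $(0,1)$, the claim follows from (6). ∎

### B.3 The lower bound (3)

The bound is continuous in $\gamma$ and $\kappa$, and decreasing $\kappa$ preserves achievability. We may therefore take both parameters rational. Let $(C,\varepsilon)$ be achievable with $0<\varepsilon\le2^{-10}\gamma^3$, and put
$$C'=(1+\gamma)C,\qquad\pi=\frac\gamma8,\qquad s=\frac\gamma{8C},\qquad\ell=\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{4\varepsilon}{1-2\varepsilon}\le5\varepsilon .$$

For $T\subset[N]$, let $t^T$ be the type with entries $\kappa$ on $T$ and 1 elsewhere. Any list of such types has totals within a factor $\kappa$. Apply Lemma 2 to all the tests in Steps 1–3, and let $\phi_k$ be the average of $\phi(t^T)$ over $|T|=k$.

**Step 1: unanimity.** Write $\kappa=r'/r$. Take $r$ marked copies of $t^{[N]}$, $r'$ unmarked copies of $t^\emptyset$, and any $G$. All sources induce the same $\rho$, and $\rho(I)=\frac12$. By (7),
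$$\kappa\phi_0\le e^\ell\phi_N\qquad\text{and}\qquad\phi_N>0. \tag{8}$$

**Step 2: corruption.** Let $T'\subset T$ with $|T\setminus T'|\le f$. Take the list $(t^{T'},t^T)$, mark the first entry, and let $G$ avoid $T\setminus T'$. Every source in $G$ induces the uniform distribution, which we take as $\rho$. Then (7) gives $\phi(t^T)\le e^\ell\phi(t^{T'})$. Averaging over nested pairs of given sizes, we obtain
$$\phi_k\le e^\ell\phi_{k'}\qquad\text{whenever }0\le k-k'\le f. \tag{9}$$

**Step 3: heterogeneity.** Let $1/s\le k\le N$ and $k'=k-\lfloor sk\rfloor$. We show that
$$\phi_k\le(k/k')^{C'}\phi_{k'} . \tag{10}$$
Put $s'=1-k'/k\in[s/2,s]$, and fix $T$ with $|T|=k$. The marked entries of the test are the types $t^{T'}$ with $T'\subset T$ and $|T'|=k'$, each repeated equally often. The unmarked entries are copies of $t^T$. Choose the multiplicities so that a fraction $\pi$ of the list is marked. Let $\rho$ be uniform and $G$ arbitrary.

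A source outside $T$ induces $\rho$. A source in $T$ has entry 1 on a fraction $\pi s'$ of the list and entry $\kappa$ on the rest. Its induced distribution therefore dominates $\rho$ outside that fraction. Hence $\eta\le\pi s'$.

Let $y=Cs'+\varepsilon/\pi$. We have $Cs'\in[\gamma/16,\gamma/8]$ and $\varepsilon/\pi\le\gamma^2/128\le\pi Cs'$. Therefore
$$y':=\frac y{1-\pi}\le\frac{1+\pi}{1-\pi}\,Cs'\le\Big(1+\frac{2\gamma}7\Big)Cs'\le\frac\gamma6 .$$
In particular, $C\eta+\varepsilon\le\pi y<1$. Averaging (7) over $T$ gives
$$\pi\phi_{k'}\ge\pi(1-y)\big(\pi\phi_{k'}+(1-\pi)\phi_k\big),$$
which rearranges to
$$\phi_{k'}\ge\Big(1-\frac y{1-\pi+\pi y}\Big)\phi_k\ge(1-y')\phi_k .$$
This implies (10), because
$$-\ln(1-y')\le\frac{y'}{1-y'}\le\frac{1+2\gamma/7}{1-\gamma/6}\,Cs'\le C's'\le C'\ln\frac k{k'} .$$

**Step 4: combining the inequalities.** Let $k_0=C'f/\ell$, and note that $sk_0\ge\gamma/(8\ell)\ge1$. We claim that
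$$\ell\ge(1-s)e^{-2\ell}\,\frac{\alpha C'}e\big(\kappa^{1/C'}-1\big). \tag{11}$$

Suppose first that $k_0<N$. Starting at $k=N$, apply (10) until the index first reaches some $k_1\le k_0$. Then $k_1>(1-s)k_0$. Next apply (9) at most $k_0/f+1=C'/\ell+1$ times to reach index 0, and finally apply (8). Dividing by $\phi_N$, we get
$$\kappa\le\Big(\frac N{(1-s)k_0}\Big)^{C'}e^{C'+2\ell}.$$
Since $N/k_0=\ell/(\alpha C')$ and $C'\ge1$, taking $C'$-th roots proves (11).

Suppose now that $k_0\ge N$, that is, $\ell\le\alpha C'$. By convexity of $\operatorname{artanh}$ on $[0,1)$ and Section B.2,
$$\ell=2\operatorname{artanh}(2\varepsilon)\ge4\operatorname{artanh}\varepsilon\ge\frac{\ln\kappa}{m-2}\ge\alpha\ln\kappa .$$
Hence $x=(\ln\kappa)/C'$ lies in $[0,1]$, and $\ell\ge\alpha C'x\ge\alpha C'(e^x-1)/e$. This again gives (11).

Finally, $\varepsilon\ge(1-2\varepsilon)\ell/4$, and
$$(1+\gamma)(1-2\varepsilon)(1-s)e^{-2\ell}\ge(1+\gamma)(1-\gamma/8-12\varepsilon)\ge(1+\gamma)(1-\gamma/4)\ge1 .$$
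Together with (11), these inequalities yield $\varepsilon\ge\frac{\alpha C}{4e}(\kappa^{1/C'}-1)$. ∎

### B.4 Proof of Corollary 1

It suffices to obtain the conclusion of Lemma 2 with any $\varepsilon'>2\varepsilon$ in place of $\varepsilon$.

In the proof of that lemma, use $R$ disjoint copies of $\mathcal T\times\{0,1\}\times\mathbb Z_L$, each with its own groups. Add a point $o'$ with $h(o')=0$ and with mass $\zeta$ under every source. Add the group $\{o'\}$ and a scenario for it, with any clean set. In each scenario, let $0<p(g)<1$ and let $p(\cdot|g^c)$ be the point mass at $o$. Then $\Gamma_p^g(h)=p(h=1\mid g)$. For small $\zeta$, every scenario has $\kappa_{g^c}\le\kappa$ and $C\eta_{g^c}\le1/R$.

As before, one output $q$ meets all the guarantees. The group $\{o'\}$ gives
$$q(h=1)\le q(h=1\mid\{o'\}^c)\le\varepsilon+1/R.$$
Some copy has $q$-mass at most $1/R$. Every group $g$ in that copy has $q(h=1\mid g^c)\le(\varepsilon+1/R)/(1-1/R)$, and so
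$$|q(h=1\mid g)-p(h=1\mid g)|\le C\eta_g+\varepsilon+\frac1R+\frac{\varepsilon+1/R}{1-1/R}.$$
For large $R$ this is at most $C\eta_g+\varepsilon'$. Averaging within the copy gives (7). ∎

## C Proofs of the upper bounds

### C.1 Proof of Lemma 1

Fix $G$, $\lambda$ and $v$, and let $r_i=v_i/\lambda_i$ for $i\in G$. Write $v^G_{(k)}$ for the $k$-th smallest entry of $v$ on $G$. Only $f$ entries lie outside $G$, so
$$v^G_{(k-f)}\le v_{(k)}\le v^G_{(k)}\qquad(f<k\le K). \tag{12}$$
All ties below are broken by index.

**The geometric rule.** Since $(m-1)f<N$, each rank $k=jf+1$ used by $F_{\rm geo}$ satisfies $f<k\le K$. By (12),
$$r_{\min}\lambda_{(k-f)}\le v_{(k)}\le r_{\max}\lambda_{(k)}.$$
Let $\Lambda$ be the geometric mean of $\lambda_{((j-1)f+1)}$ over $j=1,\dots,m-2$. The product of the ratios $\lambda_{(jf+1)}/\lambda_{((j-1)f+1)}$ telescopes and is at most $\kappa$. Hence
$$\Lambda r_{\min}\le F_{\rm geo}(v)\le\kappa^{1/(m-2)}\Lambda r_{\max}.$$
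Take $c_i=1$, and let $b^-$ and $b^+$ be point masses at a smallest and a largest $r_i$.

**The power mean.** Put $M=N-2f=K-f$ and $u_i=\lambda_i^{1/C}$. For $J\subset G$ of size $M$, let $U_J=\sum_{i\in J}u_i$, and let $U=\min_JU_J\ge Mu_{\min}$. Define $\Lambda=(U/M)^C$ and $c_i=Cu_i/U$. Then
$$\sum_{i\in G}c_i\le\frac{C(U+fu_{\max})}U\le C(1+\beta\kappa^{1/C}).$$
Any two such sets $J$ differ by at most $f$ exchanges, so
$$U\le U_J\le U+f(u_{\max}-u_{\min})\le U\big(1+\beta(\kappa^{1/C}-1)\big).$$

Let $\omega_i=u_i/U_J$ for $i\in J$, and $\omega_i=0$ otherwise. The power mean of $v$ on $J$ is
$$Q_J=\Big(\frac1M\sum_{i\in J}v_i^{1/C}\Big)^C=\Big(\frac{U_J}M\Big)^C\Big(\sum_i\omega_ir_i^{1/C}\Big)^C,$$
and its first factor lies in $[\Lambda,\theta\Lambda]$. By (12), $Q_{J^-}\le F_C(v)\le Q_{J^+}$, where $J^-$ and $J^+$ index the $M$ smallest and the $M$ largest entries of $v$ on $G$.

For $J^+$, Jensen's inequality gives $(\sum_i\omega_ir_i^{1/C})^C\le\sum_i\omega_ir_i$. So $b^+=\omega$ satisfies the upper bound in (2), and $b_i^+\le c_i$.

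For $J^-$, go through its indices in increasing order of $r_i$. Assign $b_i^-=C\omega_i\le c_i$ until the total reaches 1, using a partial amount for the last index and zero afterwards. Let $t$ be the value of $r_i$ at that last index. Then
$$\sum_ib_i^-r_i=t-C\sum_i\omega_i(t-r_i)_+ ,$$
which is the usual formula for a conditional value at risk. If $t=0$, this sum is zero and the lower bound in (2) is trivial. Otherwise, use $x^{1/C}\ge1-(1-x)_+$ and then Bernoulli's inequality:
$$\Big(\sum_i\omega_ir_i^{1/C}\Big)^C\ge t\Big(1-\sum_i\omega_i(1-r_i/t)_+\Big)^C\ge t-C\sum_i\omega_i(t-r_i)_+ .$$
This proves the lower bound in (2). ∎

### C.2 Proof of Theorem 3

We may assume $\xi\le1$, since the claim is otherwise trivial.

**Step 1: termination.** The potential $\hat{\mathbb E}\|\mathbf e_i-\psi(z)\|_2^2$ starts below 1. Before projection, an update lowers it by more than $2\xi^2-\xi^2$, because $\|w\|_2\le1$. Projection onto the simplex cannot increase it. So there are at most $\xi^{-2}$ updates.

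**Step 2: generalization.** Fix a clean source $i$. Consider all functions $z\mapsto\mathbf 1_B(z)b_i^\pm(\psi(z))$, where $B\in\mathcal B$, the map $b^\pm$ is one of those defining $\mathcal W$, and $\psi$ results from any sequence of at most $\xi^{-2}$ updates. This class does not depend on the data.

An update at $z$ depends only on $\psi(z)$, $\mathbf 1_B(z)$, $w$ and $\sigma$. On $n$ points, there are therefore at most $4(n+1)^{d+N}$ distinct updates, and the class has at most $(5(n+1)^{d+N})^{\xi^{-2}+1}$ restrictions. The logarithm of this number is $O(n\xi^2)$.

By Appendix A and a union bound, with probability at least $1-\delta$, each such function $\varphi$ satisfies
$$|\mathbb E_{S_i}\varphi-\mathbb E_{p_i}\varphi|=O(\xi) \tag{13}$$
simultaneously for all clean $i$. This event does not depend on the adversary. We assume it from now on.

**Step 3: masses within a group.** Fix $g$, and let $G$ be the clean set. We choose multiples $\lambda_i$ of $1/n$, for $i\in G$, with
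$$|\lambda_i-p_i(g)|\le1/n,\qquad\lambda_{\min}\ge\tau_g,\qquad\lambda_{\max}/\lambda_{\min}\le\kappa_g .$$
If $[\tau_g,\kappa_g\tau_g]$ contains a multiple of $1/n$, round each $p_i(g)$ to the nearest multiple inside this interval. Otherwise set every $\lambda_i=\lceil n\tau_g\rceil/n$. Let $\Lambda$, $c_i$ and $b^\pm$ be given by Definition 2 for $(G,\lambda)$, and write $\theta=\theta(\kappa_g)$.

Let $\nu(B)=N\hat{\mathbb E}[\mathbf 1_BF(\psi)]$ be the unnormalized output. For $B\in\mathcal B$ with $B\subset g$, put
$$\varphi_j^\pm=\mathbf 1_B\,b_j^\pm(\psi),\qquad X^\pm=N\hat{\mathbb E}\sum_{j\in G}\varphi_j^\pm\psi_j/\lambda_j.$$
By (2), $\Lambda X^-\le\nu(B)\le\theta\Lambda X^+$. We approximate $X^\pm$ in three steps.

1. By the stopping condition of Algorithm 1, $X^\pm$ is within $N\xi/\lambda_{\min}$ of $\sum_{i\in G}\mathbb E_{S_i}[\varphi_i^\pm]/\lambda_i$.
2. The function $\varphi_i^\pm$ vanishes outside $g$, so $\mathbb E_{p_i}\varphi_i^\pm=p_i(g)\,\mathbb E_{p_i}[\varphi_i^\pm\mid g]$. By (13) and $|\lambda_i-p_i(g)|\le1/n=O(\xi)$, the previous sum is within $O(N\xi/\tau_g)$ of $\sum_{i\in G}\mathbb E_{p_i}[\varphi_i^\pm\mid g]$.
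3. Since $0\le\varphi_i^\pm\le c_i$, replacing each $p_i(\cdot|g)$ by $p(\cdot|g)$ changes this sum by at most $\eta_g\sum_ic_i$. The result is $p(B\mid g)$, because $\sum_i\varphi_i^\pm=\mathbf 1_B$.

Thus, with $\Delta=A(\kappa_g)\eta_g+O(N\xi/\tau_g)$,
$$\Lambda\big(p(B\mid g)-\Delta\big)\le\nu(B)\le\theta\Lambda\big(p(B\mid g)+\Delta\big). \tag{14}$$

**Step 4: normalization.** If $\Delta\ge1$, there is nothing to prove. Otherwise, (14) with $B=g$ shows that $\nu(g)>0$.

Let $B$ be the intersection of $g$ with one of the four events $\{h=0\}$, $\{h=1\}$, $\{h=y\}$ and $\{h\ne y\}$. Then $g\setminus B\in\mathcal B$. Put $u=p(B\mid g)+\Delta$. If $u<1$, then (14) gives $\nu(B)\le\theta\Lambda u$ and $\nu(g\setminus B)\ge\Lambda(1-u)$. By (6),
$$q(B\mid g)\le\frac{\theta u}{\theta u+1-u}\le p(B\mid g)+\Delta+\tanh\frac{\ln\theta}4 .$$
If $u\ge1$, the resulting bound on $q(B\mid g)$ is trivial. Applying it to $g\setminus B$ bounds the error in the other direction. ∎

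### C.3 Completing Theorems 1 and 2

Apply Theorem 3 with $\delta=1/(n+1)$, together with Lemma 1. The rule $F_{\rm geo}$ gives equality in Theorem 1 for $C\ge K$. The rule $F_C$ gives (4), since
$$\tanh\frac{\ln\theta}4\le\frac C4\ln\big(1+\beta(\kappa^{1/C}-1)\big)\le\frac{\beta C}4(\kappa^{1/C}-1).$$

For the lower bound in (5), divide (3) by $\alpha$, let $\alpha\to0$, and then let $\gamma\to0$.

For the upper bound in (5), fix $C_0\in[1,C)$. When $\alpha$ is small, $C_0(1+\beta\kappa^{1/C_0})\le C$, so (4) gives $\varepsilon^*(C,\kappa)\le\frac{\beta C_0}4(\kappa^{1/C_0}-1)$. Now use $\beta/\alpha\to1$, and let $C_0\to C$. ∎

## D Proof of Theorem 4

**(a)** We use FLEA's quantile score separately for each group. For $g\in\mathcal G$, score source $i$ by the $K$-th smallest of $D_g(S_i,S_1),\dots,D_g(S_i,S_N)$, and reject the $f$ sources with the largest scores. At most $(m-1)f<N$ sources are rejected in total. Output the union of the survivors.

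By uniform convergence, every clean source is within $\eta_g+o(1)$ of $p$ in $D_g$. So all $K$ clean sources have scores at most $2\eta_g+o(1)$, and therefore so does every survivor. Since $2K>N$, the $K$ sources nearest to a survivor include a clean one. By the triangle inequality, each survivor is within $3\eta_g+o(1)$ of $p$. Conditioned on $g$, the union is a convex combination of the survivors' conditional distributions, so it satisfies the same bound.

**(b)** Use $\theta$ and the types $t^j$ from Section B.2. Take $m$ points $x_j$ with $p_i(x_j)\propto t_i^j$. The normalizing constant is the same for all $i$. Let $\mathcal H$ contain all classifiers, and let $g_j=\{x_{j-1},x_j\}$.

In scenario $j$, the clean set avoids $P_j$, the target has $p(x_j\mid g_j)=\theta/(1+\theta)$, and every source $i$ is sampled from $p_i$. Then $\eta_{g_j}=0$ and $\kappa_{g_j}\le\kappa$. As in Lemma 2, one output $q$ would have to meet all $m$ guarantees. But $q(x_j)\le q(x_{j-1})$ for some $j$, and on that group the error is at least
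$$\frac\theta{1+\theta}-\frac12=\frac12\tanh\frac{\ln\theta}2.$$

**(c)** Take points $o,o',x_0,\dots,x_{m-1}$ with label 0. Let $h=1$ exactly on the points $x_j$, and let $g_j=\{o',x_j\}$. The target puts mass $\tau$ on $o'$ and $1-\tau$ on $o$, so $p(h=1\mid g_j)=\Gamma_p^{g_j}(h)=0$. For $i\in P_j$, obtain $p_i$ from $p$ by moving mass $(1-\tau)\eta$ from $o$ to $x_j$.

In scenario $j$, the clean set avoids $P_j$ and every source $i$ is sampled from $p_i$. The clean distributions coincide with $p$ on $g_j$. Their total variation distance from $p$ is $(1-\tau)\eta$ overall and $\eta$ conditionally on $g_j^c$. So (1) holds, with $\eta_{g_j}=0$ and $\kappa_{g_j}=1$.

The input has the same law in all scenarios, and a source filter always gives some block a total weight of at least $1/m$. Hence there is a $j$ such that block $P_j$ receives weight $w\ge1/m$ with probability at least $1/m$. With probability $1-o(1)$, every $S_i$ is within $o(1)$ of $p_i$. When both events occur,
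$$q(h=1\mid g_j)=\frac{w(1-\tau)\eta}{\tau+w(1-\tau)\eta}+o(1)\ge\frac\eta{2m\tau+\eta}-o(1),$$
$$q(h=1\mid g_j^c)=\frac{(1-w)\eta}{1-w\eta}+o(1)\le\eta+o(1).$$
Both claims follow. ∎
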